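\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}(0,\mathrm{Id})}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof That Any One Hidden Layer ReLU Network\\ Can Be Learned From Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, Klivans, and Meka showed that black-box access suffices to learn an arbitrary one hidden layer ReLU network in polynomial time, up to small square loss under the Gaussian measure. We give a short, elementary proof of their theorem. The learner computes the affine pieces of the network at evenly spaced points of a random line and turns each difference of consecutive pieces into one neuron. After a rescaling, the analysis needs only that the ReLU is homogeneous and Lipschitz and that a Gaussian point is rarely near a fixed hyperplane. There is no regression step and no separate case for neurons that cancel. The proof also removes the dependence on the size of the biases, and it learns a network of $k$ neurons by one with at most $k+2$.
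\end{abstract}

\section{Introduction}

A one hidden layer ReLU network with $k$ neurons is a function
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^k s_i\,\sigma(\iprod{w_i,x}-b_i),\qquad w_i\in\R^d,\quad b_i\in\R,\quad s_i\in\{\pm1\},
\end{equation}
where $\sigma(y)=\max(y,0)$. We consider a learner that may evaluate $F$ at points of its choice and must produce a network close to $F$ on Gaussian inputs. Nothing is assumed about how the neurons are arranged: they may outnumber the dimension, nearly coincide, and nearly cancel.

Chen, Klivans, and Meka \cite{CKM21} gave the first polynomial-time algorithm for this problem. Much of their paper is spent on a structure theory for clusters of similar neurons. In this work we prove their theorem without that theory, in the following form.

\begin{theorem}\label{thm:main}
Let $F$ be as in \eqref{eq:F}, with $\norm{w_i}\le R$ for all $i$ and arbitrary biases. There is a randomized algorithm that, given $d,k,R$, parameters $\epsilon,\delta\in(0,1)$, and black-box access to $F$, returns with probability at least $1-\delta$ a one hidden layer ReLU network $F'$ with at most $k+2$ neurons such that
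\[
\E_{x\sim\Gauss}\big[(F(x)-F'(x))^2\big]\le\epsilon .
\]
Its number of queries and its running time are polynomial in $d$, $k$, $R$, $1/\epsilon$, and $\log(1/\delta)$.
\end{theorem}

This contains the main theorem of \cite{CKM21}, which also allows a polynomial dependence on a bound $B$ for the biases and allows $F'$ to have polynomially many neurons. As in that paper, queries are answered exactly, and the algorithm can sample Gaussians and do exact real arithmetic. The proof uses no result from the literature beyond textbook inequalities.

\subsection{Our Approach}

Take a random line $\{x_0+tv\}_{t\in\R}$. Each neuron switches on or off at one \emph{critical point} $t_i$ of the line. If the critical points were far apart, we could read off each neuron by subtracting the affine pieces of $F$ on the two sides of $t_i$. In the worst case many critical points lie between two consecutive points of any grid we can afford, and subtraction reveals only a signed sum of their affine functions. This raises two questions.
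\begin{enumerate}[leftmargin=*]
\item In what sense are neurons with nearby critical points similar away from the line?
\item Can their signed sum stand in for them, even when it has almost entirely cancelled?
\end{enumerate}

Both become easy if we \emph{rescale every neuron to have slope one along the line}. Put $u_i(x)=(\iprod{w_i,x}-b_i)/\iprod{w_i,v}$. Then $F$ is an affine function plus $\sum_i c_i\sigma(u_i)$ for suitable real $c_i$, and $t_i=-u_i(x_0)$.

For the first question, the gap between $t_i$ and $t_{i'}$ is the magnitude at $x_0$ of the affine function $u_i-u_{i'}$, and this function does not depend on $x_0$. A fixed affine function is unlikely to be small at a Gaussian point unless its gradient is small too. So nearby critical points force $u_i\approx u_{i'}$ on a large ball (Lemma~\ref{lem:line}).

For the second, suppose that a group of the $u_i$ were all equal to one function $u$. Their contribution to $F$ would be $c\,\sigma(u)$, where $c=\sum c_i$, and the observed difference of pieces would be $D=cu$. The slope of $D$ along the line is $c$, so we know its sign $\theta$, and $c\,\sigma(u)=\theta\,\sigma(\theta D)$. Both sides of the resulting identity
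\[
\sum c_i\,\sigma(u_i)=\theta\,\sigma\Big(\theta\sum c_iu_i\Big)
\]
are Lipschitz in the $u_i$, so it holds approximately when they are approximately equal (Lemma~\ref{lem:merge}). We never divide by $c$, and so cancellation costs nothing.

\subsection{Comparison to Previous Approaches}

Recovering neurons from the changes in the gradient along a line is the method of Milli, Schmidt, Dragan, and Hardt \cite{MSDH19}, who draw the line just as we do, and it underlies the extraction attacks of \cite{JCB20,CJM20,RK20}. Daniely and Granot \cite{DG21} subtract adjacent affine pieces, find the sign of a neuron by testing convexity, and absorb its orientation into an affine term. Our output formula is essentially theirs, applied to a grid cell that may contain many neurons.

The guarantees of \cite{MSDH19} require linearly independent weights, and those of \cite{DG21} require general position. Liu's Fourier-based algorithm \cite{Liu25} handles arbitrary Lipschitz activations and slightly noisy queries, but assumes that the directions are separated in angle. To our knowledge, the only earlier proof for arbitrary networks is that of \cite{CKM21}.

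We owe the overall plan to \cite{CKM21}: scan a fixed grid on a random line, argue that close critical points come from similar neurons, and represent a cluster by the total change across it. What we add is the rescaling and the Lipschitz argument above. They shorten each part of the analysis as follows, with section numbers referring to the arXiv version of \cite{CKM21}.
\begin{itemize}[leftmargin=*]
\item Their Section~3 develops a two-parameter notion of closeness, orientations of clusters, Gaussian stability bounds for ReLUs and halfspaces, and a merging operation. It needs a second argument for clusters whose signed sum is small. We replace all of this by identity \eqref{eq:normal} and Lemma~\ref{lem:merge}, an inequality between real numbers.
\item Their Section~4.1 separates critical points using the Carbery--Wright inequality. We fix the direction of the line first. The gap is then affine in $x_0$, and a bound on the Gaussian density is enough.
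\item Their Section~4.2 needs a gap on both sides of each cluster, and so collects differences over all pairs of grid intervals. Our bound holds even when the grid cuts through a cluster, so consecutive differences are enough.
\item Their Section~4.4 finds the output coefficients by constrained least squares, analyzed through Rademacher complexity. Our coefficients are explicit signs. We use random examples only in a pass/fail test that raises the success probability, which is a standard device (see e.g.\ \cite{HKLW91}).
\end{itemize}

\begin{example}
Let $d=1$, $x_0=0$, $v=1$, and suppose that $[a,a+\gamma]$ lies inside one grid cell. For the bump $\sigma(x-a)+\sigma(x-a-\gamma)-\sigma(2x-2a-\gamma)$ of \cite{CKM21}, we observe $D=0$ and output zero, with error at most $\gamma/2$. For the step $\sigma(x-a)-\sigma(x-a-\gamma)$, we observe the constant $D=\gamma$, which resembles neither neuron. The same formula outputs $\sigma(D)=\gamma$, with error at most $\gamma$.
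\end{example}

\paragraph{Limitations} We have not optimized the exponents in the running time, and we do not treat noisy queries. The algorithm approximates the function $F$ and does not recover its parameters, since an arbitrarily narrow bump can escape any bounded number of queries.

\section{Preliminaries}

\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\nabla f$ for the constant gradient of an affine function $f$. Let $\ell_i(x)\triangleq\iprod{w_i,x}-b_i$. We assume $R\ge1$, increasing $R$ if necessary. Neurons with $w_i=0$ only add a constant to $F$. They will be absorbed into the affine term in \eqref{eq:normal}, and from now on the neuron indices $i,i'$ range over the other neurons.

\subsection{Lines, Rescaled Neurons, and Critical Points}

\begin{definition}
A \emph{Gaussian line} is $\{x_0+tv\}_{t\in\R}$ with $x_0,v\sim\Gauss$ independent. Almost surely $\iprod{w_i,v}\ne0$ for all $i$, and we define
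\[
u_i\triangleq\frac{\ell_i}{\iprod{w_i,v}},\qquad c_i\triangleq s_i\,|\iprod{w_i,v}|,\qquad t_i\triangleq-u_i(x_0).
\]
\end{definition}

These quantities appear only in the analysis. The function $u_i$ depends on $v$ but not on $x_0$. Since $\iprod{\nabla u_i,v}=1$, we have $u_i(x_0+tv)=t-t_i$, so $t_i$ is the critical point of neuron $i$.

The term $s_i\sigma(\ell_i)$ equals $c_i\sigma(u_i)$ if $\iprod{w_i,v}>0$, and equals $c_i\sigma(-u_i)=c_i\sigma(u_i)-c_iu_i$ otherwise. Hence there is an affine function $A$ for which
\begin{equation}\label{eq:normal}
F=A+\sum_i c_i\,\sigma(u_i).
\end{equation}

\subsection{Concentration and Anti-Concentration}

For $x\sim\Gauss$ we have $\E\norm{x}^2=d$ and $\E\norm{x}^4=d^2+2d\le3d^2$. In particular, Markov's inequality gives $\Pr[\norm{x}>\rho]\le d/\rho^2$. We need just one anti-concentration bound.

\begin{fact}\label{fact:anti}
For any affine $f:\R^d\to\R$ and any $\beta>0$, we have $\Pr_{x\sim\Gauss}\big[\,|f(x)|<\beta\norm{\nabla f}\,\big]\le\beta$.
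\end{fact}

\begin{proof}
If $\nabla f=0$, the event is empty. Otherwise $f(x)/\norm{\nabla f}$ is Gaussian with variance one, so its density is below $1/2$ on $(-\beta,\beta)$.
\end{proof}

\section{Merging Neurons with Cancellations}

The following inequality lets us replace a group of neurons with similar inputs by a single neuron. It makes no assumption on the size of $\sum_i c_i$, which may be zero.

\begin{lemma}\label{lem:merge}
Let $(c_i)_{i\in C}$ and $(y_i)_{i\in C}$ be finite families of reals with $|y_i-y_{i'}|\le\Delta$ for all $i,i'\in C$. If $\theta\in\{\pm1\}$ satisfies $\theta\sum_{i\in C}c_i\ge0$, then
\[
\Big|\sum_{i\in C}c_i\,\sigma(y_i)-\theta\,\sigma\Big(\theta\sum_{i\in C}c_iy_i\Big)\Big|\le2\Delta\sum_{i\in C}|c_i|.
\]
\end{lemma}

\begin{proof}
We may assume that $C$ is nonempty. Let $y$ be any one of the $y_i$, and let $c=\sum_ic_i$. Since $\sigma$ is $1$-Lipschitz, replacing every $y_i$ by $y$ changes each of the two terms on the left by at most $\Delta\sum_i|c_i|$. The terms become $c\,\sigma(y)$ and $\theta\,\sigma(\theta cy)$, and these are equal because $\theta c\ge0$.
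\end{proof}

\section{Algorithm for Learning from Queries}

Section~\ref{sec:crit} collects the properties we need from a Gaussian line. Section~\ref{sec:scan} shows that one pass along such a line approximates $F$ uniformly on a ball, with probability at least $1/2$. Section~\ref{sec:boost} deduces Theorem~\ref{thm:main} by repeating and testing.

\subsection{Critical Points Along a Gaussian Line}\label{sec:crit}

Given an accuracy $\eta\in(0,1]$ and a radius $\rho\ge4\sqrt d$, set
\begin{equation}\label{eq:params}
K\triangleq10k^2,\qquad h\triangleq\frac{\eta}{6kKR\rho^2},\qquad N\triangleq\Big\lceil\frac{2K\rho}{h}\Big\rceil,\qquad\alpha\triangleq\frac1{10k(2N+1)}.
\end{equation}
Our grid consists of the points $x_j\triangleq x_0+jhv$ for integers $-N\le j\le N$, and $\alpha$ is the step size for finite differences. Part (c) of the next lemma says that neurons with close critical points are close after rescaling.

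\begin{lemma}\label{lem:line}
With probability at least $1/2$ over the Gaussian line, the following hold for all neurons $i,i'$ and all $-N\le j\le N$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{x_0}\le\rho$ and $\norm{v}\le\rho$;
\item $\norm{\nabla u_i}\le K$;
\item $\norm{\nabla u_i-\nabla u_{i'}}\le K\,|t_i-t_{i'}|$;
\item $|\ell_i(x_j)|\ge\alpha\norm{w_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $2d/\rho^2\le1/8$. Each of the others follows from Fact~\ref{fact:anti} and a union bound.

Part (b) says that $|\iprod{w_i,v}|\ge\norm{w_i}/K$ for all $i$, so it fails with probability at most $k/K\le1/10$.

Now condition on $v$, so that the functions $u_i$ are fixed and $x_0$ is still standard Gaussian. The affine function $u_i-u_{i'}$ takes the value $t_{i'}-t_i$ at $x_0$, so (c) fails with probability at most $k^2/K=1/10$. The affine function $x\mapsto\ell_i(x+jhv)$ has gradient $w_i$ and takes the value $\ell_i(x_j)$ at $x_0$, so (d) fails with probability at most $k(2N+1)\alpha=1/10$. The four bounds sum to less than $1/2$.
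\end{proof}

\subsection{Line Search and Reconstruction Theorem}\label{sec:scan}

Algorithm~\ref{alg:scan} fits an affine function at each grid point and creates a neuron whenever the fit changes.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{ScanLine}($\eta,\rho$)}
\label{alg:scan}
\KwIn{Accuracy $\eta\in(0,1]$, radius $\rho\ge4\sqrt d$}
\KwOut{A network $G$, or \textsc{Fail}}
Set $h,N,\alpha$ as in \eqref{eq:params} and sample $x_0,v\sim\Gauss$ independently.\;
\For{$-N\le j\le N$}{
  $x_j\gets x_0+jhv$.\;
  $A_j\gets$ the affine function that agrees with $F$ at $x_j,\ x_j+\alpha e_1,\ \dots,\ x_j+\alpha e_d$.\;
}
\For{$-N<j\le N$}{
  $D_j\gets A_j-A_{j-1}$.\;
  $\theta_j\gets1$ if $\iprod{\nabla D_j,v}\ge0$, and $\theta_j\gets-1$ otherwise.\;
}
\lIf{more than $k$ of the functions $D_j$ are nonzero}{\Return{\textsc{Fail}}}
\Return{$G\triangleq A_{-N}+\sum_{j:\,D_j\ne0}\theta_j\,\sigma(\theta_jD_j)$}\;
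\end{algorithm}

\begin{theorem}\label{thm:scan}
\textsc{ScanLine}$(\eta,\rho)$ uses $O(dN)=O(dk^5R\rho^3/\eta)$ queries and arithmetic operations, and it has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Any $G$ that it returns is a network with at most $k+2$ neurons, and $F-G$ is $\Lambda$-Lipschitz for $\Lambda\triangleq4k^2R\sqrt d$.
\item With probability at least $1/2$, it returns a $G$ such that $|F(x)-G(x)|\le\eta$ whenever $\norm{x}\le\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
The coordinates of $\nabla A_j$ are the quotients $(F(x_j+\alpha e_r)-F(x_j))/\alpha$ for $r=1,\dots,d$. So each grid point costs $d+1$ queries and $O(d)$ operations.

For (i), the identity $A_{-N}=\sigma(A_{-N})-\sigma(-A_{-N})$ writes $G$ with at most $k+2$ neurons. Since $F$ is $kR$-Lipschitz, each quotient is at most $kR$ in absolute value, and $\norm{\nabla A_j}\le kR\sqrt d$. Thus $G$ is $(2k+1)kR\sqrt d$-Lipschitz, and $F-G$ is $\Lambda$-Lipschitz.

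For (ii), assume that (a)--(d) of Lemma~\ref{lem:line} hold.

\smallskip\noindent\emph{The fitted pieces are exact.} By (d), the value $u_i(x_j)=jh-t_i$ is nonzero, and $u_i$ does not change sign within distance $\alpha$ of $x_j$. So \eqref{eq:normal} gives
\[
A_j=A+\sum_{i:\,t_i<jh}c_iu_i,\qquad D_j=\sum_{i\in C_j}c_iu_i,\qquad\text{where }C_j\triangleq\{i:(j-1)h<t_i<jh\}.
\]
At most $k$ of the disjoint sets $C_j$ are nonempty, so the algorithm does not fail. Also $\iprod{\nabla D_j,v}=\sum_{i\in C_j}c_i$, so $\theta_j\sum_{i\in C_j}c_i\ge0$.

\smallskip\noindent\emph{Neurons beyond the grid are affine on the ball.} Fix $x$ with $\norm{x}\le\rho$. By the definition of $t_i$ and by (a),
\begin{equation}\label{eq:expand}
u_i(x)=-t_i+\iprod{\nabla u_i,x-x_0},\qquad\norm{x-x_0}\le2\rho .
\end{equation}
Hence (b) gives $|u_i(x)+t_i|\le2K\rho\le Nh$. If $t_i>Nh$, then $\sigma(u_i(x))=0$. If $t_i<-Nh$, then $\sigma(u_i(x))=u_i(x)$, and these are exactly the neurons included in $A_{-N}$. Every other neuron lies in one of the $C_j$, so
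\begin{equation}\label{eq:diff}
F(x)-G(x)=\sum_{-N<j\le N}\bigg[\sum_{i\in C_j}c_i\,\sigma(u_i(x))-\theta_j\,\sigma\Big(\theta_j\sum_{i\in C_j}c_iu_i(x)\Big)\bigg].
\end{equation}

\smallskip\noindent\emph{Neurons in one cell merge.} If $i,i'\in C_j$, then $|t_i-t_{i'}|\le h$, so \eqref{eq:expand} and (c) give
\[
|u_i(x)-u_{i'}(x)|\le h+2K\rho h\le3K\rho h .
\]
Apply Lemma~\ref{lem:merge} with $\Delta=3K\rho h$ to each bracket in \eqref{eq:diff}. Since $|c_i|\le R\norm{v}\le R\rho$, we obtain
\[
|F(x)-G(x)|\le6K\rho h\sum_i|c_i|\le6kKR\rho^2h=\eta.\qedhere
\]
\end{proof}

\subsection{Boosting the Success Probability}\label{sec:boost}

To finish, we rerun \textsc{ScanLine} until its output passes a test at the origin and at random points. With $\Lambda$ as in Theorem~\ref{thm:scan}, set
\begin{equation}\label{eq:params2}
\eta\triangleq\frac{\sqrt\epsilon}{2},\qquad p\triangleq\frac{(\eta/\Lambda)^4}{6d^2},\qquad\rho\triangleq\sqrt{\frac dp},\qquad m\triangleq\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad n\triangleq\Big\lceil\frac1p\ln\frac{2m}\delta\Big\rceil .
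\end{equation}
Since $\eta\le1$ and $\Lambda\ge4$, we have $p\le1/16$, so $\rho\ge4\sqrt d$ as required.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{ScanAndTest}($\epsilon,\delta$)}
\label{alg:learn}
\KwIn{Accuracy $\epsilon\in(0,1)$, failure probability $\delta\in(0,1)$}
\KwOut{A network with at most $k+2$ neurons, or \textsc{Fail}}
Set $\eta,\rho,m,n$ as in \eqref{eq:params2}.\;
\For{$m$ independent rounds}{
  $G\gets\textsc{ScanLine}(\eta,\rho)$. If this fails, go to the next round.\;
  Draw fresh independent points $z_1,\dots,z_n\sim\Gauss$.\;
  \lIf{$|F(z)-G(z)|\le\eta$ for all $z\in\{0,z_1,\dots,z_n\}$ with $\norm{z}\le\rho$}{\Return{$G$}}
}
\Return{\textsc{Fail}}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:learn}. It uses $O(md(N+kn))$ queries and operations. By \eqref{eq:params} and \eqref{eq:params2}, this is polynomial in $d$, $k$, $R$, $1/\epsilon$, and $\log(1/\delta)$.

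By Theorem~\ref{thm:scan}(ii), each round produces a network that passes the test with probability at least $1/2$. So the algorithm returns \textsc{Fail} with probability at most $2^{-m}\le\delta/2$. Call $G$ \emph{bad} if
\[
\Pr_{x\sim\Gauss}\big[\,\norm{x}\le\rho\ \text{ and }\ |F(x)-G(x)|>\eta\,\big]>p .
\]
A bad $G$ passes its test with probability at most $(1-p)^n\le\delta/(2m)$. By a union bound, with probability at least $1-\delta$ the algorithm returns a network $F'$ that is not bad.

For such an $F'$, the set $V\triangleq\{x:|F(x)-F'(x)|>\eta\}$ has Gaussian measure at most $p+d/\rho^2=2p$. By Theorem~\ref{thm:scan}(i), $F'$ has at most $k+2$ neurons and $F-F'$ is $\Lambda$-Lipschitz. Since $F'$ passed the test at the origin, it follows that
\[
|F(x)-F'(x)|\le\eta+\Lambda\norm{x}\,\mathbf 1_V(x)\qquad\text{for all }x\in\R^d .
\]
Squaring and applying Cauchy--Schwarz gives
\[
\E\big[(F(x)-F'(x))^2\big]\le2\eta^2+2\Lambda^2\sqrt{\E\norm{x}^4\cdot\Pr[x\in V]}\le2\eta^2+2\Lambda^2\sqrt{6d^2p}=4\eta^2=\epsilon.\qedhere
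\]
\end{proof}

\end{document}
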